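# A Short Proof and a Correction for Regularized Unconstrained Weakly Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many selection tasks ask for a set that maximizes $h=f-c$, a monotone utility minus a modular cost. Zhu, Basu and Pavan (2024) proposed the deterministic algorithm UP, which makes $\mathcal O(\frac n\epsilon\log\frac n{\gamma\epsilon})$ oracle calls, and stated the guarantee
$$h(\tilde S)\ge\gamma(1-\epsilon)f(\mathrm{OPT})-c(\mathrm{OPT})-\frac{c(\mathrm{OPT})}{\gamma(1-\epsilon)}\log\frac{f(\mathrm{OPT})}{c(\mathrm{OPT})}.$$
We derive this bound from one lemma and one integral, and raise its leading coefficient to $1-\epsilon$. Our proof covers every monotone submodular $f$ and, more generally, every monotone $f$ with diminishing-return ratio at least $\gamma$. The original statement assumes only that the submodularity ratio is at least $\gamma$, and in that form it is false. We give a three-element counterexample and show that, for fixed $\gamma<1$, no deterministic algorithm achieves the bound with $o(n^2/\log^2n)$ calls. Under the original hypothesis, we obtain the bound with $\mathcal O(n^2)$ calls deterministically, and with $\lceil n\log\frac1\epsilon\rceil$ calls as a bound on expected profit.

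## 1 Introduction

Submodular functions and their relaxations model utility in influence maximization, feature selection and experimental design (Kempe et al., 2003; Das & Kempe, 2011; Harshaw et al., 2019). In these applications each selected item usually has a price, so the quantity of interest is the profit.

**Driving Problem.** Let $f$ be a monotone utility and $c$ a modular cost on a ground set $V$ of size $n$. We wish to compete with
$$\mathrm{OPT}\in\arg\max_{S\subseteq V}h(S),\qquad h=f-c.$$
Throughout, $A=c(\mathrm{OPT})\log\frac{f(\mathrm{OPT})}{c(\mathrm{OPT})}$.

**Hardness.** The objective can be negative, and constant-factor approximation is intractable even for submodular $f$ (see Bodek & Feldman, 2022). Guarantees therefore weigh $f(\mathrm{OPT})$ and $c(\mathrm{OPT})$ separately.

**State of the Art Algorithms.** For $\gamma$-weakly submodular $f$, the randomized algorithm UDG of Harshaw et al. (2019) has expected profit at least $(1-e^{-\gamma})f(\mathrm{OPT})-c(\mathrm{OPT})$ after $\mathcal O(n)$ calls. For submodular $f$, the deterministic algorithm ROI of Jin et al. (2021) achieves $f(\mathrm{OPT})-c(\mathrm{OPT})-A$ after $\mathcal O(n^2)$ calls. Theorem 1 of Zhu et al. (2024) asserts that their near-linear deterministic algorithm UP achieves
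$$h(\tilde S)\ \ge\ \gamma(1-\epsilon)f(\mathrm{OPT})-c(\mathrm{OPT})-\frac{A}{\gamma(1-\epsilon)}\tag{1}$$
for every monotone $\gamma$-weakly submodular $f$. Their proof has three cases and seven auxiliary statements. It also assumes, in their Eqs. (3), (5) and (6), that marginal gains never increase. Weak submodularity does not imply this.

We therefore ask: *is there a direct proof of (1), and for which functions does it hold?*

**Our Contributions.** Section 3 gives a short, self-contained proof of (1) for the unchanged algorithm UP, with the same number of calls and a better leading coefficient. It assumes that a marginal gain can grow by at most a factor $1/\gamma$ ("$\gamma$-weakly DR"). This is weaker than the diminishing returns used in the original proof, but stronger than the hypothesis in the original statement.

We do not prove the original statement for $\gamma<1$, because it is false. Section 4 shows this, and shows that no other near-linear deterministic algorithm can take the place of UP. It also proves (1) under the original hypothesis once either quadratic time or randomization is allowed. The proof in Section 3 uses none of this material.

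**Table 1.** Results of this paper, with $F=f(\mathrm{OPT})$ and $C=c(\mathrm{OPT})$.

| Algorithm | Hypothesis on $f$ | Profit bound | Calls | Deterministic? |
|---|---|---|---|---|
| UP (Thm. 1) | $\gamma$-weakly DR | $(1-\epsilon)F-C-\frac{A}{\gamma(1-\epsilon)}$ | $\mathcal O(\frac n\epsilon\log\frac n{\gamma\epsilon})$ | Yes |
| Any (Thm. 4) | $\gamma$-weakly submodular, $\gamma<1$ | (1) is impossible | $o(n^2/\log^2n)$ | Yes |
| Modified ROI (Thm. 5) | $\gamma$-weakly submodular | $F-C-\frac A\gamma$ | $\mathcal O(n^2)$ | Yes |
| Extended UDG (Thm. 5) | $\gamma$-weakly submodular | $\gamma(1-\epsilon)F-C-\frac A\gamma$ | $\lceil n\log\frac1\epsilon\rceil$ | No |

### 1.1 Related Works

Bounding a greedy step by the remaining gap to the optimum goes back to Nemhauser et al. (1978). Summing costs to a logarithm of that gap is the classical analysis of submodular cover (Wolsey, 1982; see also Feldman & Kuhnle, 2025). Integral versions appear in work on knapsack constraints (Yaroslavtsev et al., 2020). Our proof applies this idea to the profit in place of the cost. UP itself is related to lazy and threshold greedy methods (Badanidiyuru & Vondrák, 2014; Ene & Nguyen, 2019).

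The diminishing-return ratio is due to Lehmann et al. (2006). Kuhnle et al. (2018) used it, as we do, to control outdated marginal gains in a threshold algorithm. Feldman & Ward (2026) showed that under a matroid constraint the submodularity ratio alone gives the greedy algorithm no constant-factor guarantee.

**Regularized Submodular Maximization.** The closest works are Jin et al. (2021), who introduced the logarithmic profit bound, and Zhu et al. (2024), who designed UP and the modified ROI algorithm. We keep the latter's distinction between the two ways an element can leave the queue. Our randomized result adapts the potential argument of Harshaw et al. (2019). Chen & Crawford (2023) extended distorted greedy to a bicriteria setting, and Deng et al. (2024) showed that it satisfies a whole family of guarantees simultaneously.

## 2 Preliminaries

**Notations.** Logarithms are natural and $n\ge2$. The utility $f$ is monotone with $f(\emptyset)=0$, and $f(u\mid S)=f(S\cup\{u\})-f(S)$. Costs are positive, and $c(S)=\sum_{u\in S}c(u)$. The *density* of $u$ at $S$ is $f(u\mid S)/c(u)$.

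Write $F=f(\mathrm{OPT})$ and $C=c(\mathrm{OPT})$. If $\mathrm{OPT}=\emptyset$, we set $A=0$. All our guarantees are then trivial, since the algorithms never return a negative profit. In the analyses we may thus assume $F\ge C>0$, so that $A\ge0$.

**Definition 1** (weak submodularity; Das & Kempe, 2011). For $\gamma\in(0,1]$, $f$ is *$\gamma$-weakly submodular* if $\sum_{u\in T\setminus S}f(u\mid S)\ge\gamma\,(f(T)-f(S))$ for all $S\subseteq T$.

**Definition 2** (weak diminishing returns). For $\gamma\in(0,1]$, $f$ is *$\gamma$-weakly DR* if $f(u\mid S)\ge\gamma f(u\mid T)$ for all $S\subseteq T$ and $u\notin T$.

The largest admissible values of $\gamma$ are the *submodularity ratio* and the *diminishing-return ratio*, respectively. At $\gamma=1$ both definitions are equivalent to submodularity.

Suppose $f$ is $\gamma$-weakly DR. Adding the elements of a set $O$ to $S$ one at a time gives
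$$\gamma\big(f(S\cup O)-f(S)\big)\le\sum_{u\in O\setminus S}f(u\mid S_u)\qquad\text{for any sets }S_u\subseteq S.\tag{2}$$
Conversely, (2) with $|O|=1$ is Definition 2. So Definition 2 is exactly Definition 1 with outdated gains allowed.

**Oracles.** An algorithm accesses $f$ by asking for values $f(S)$, and we count these calls.

## 3 The Algorithm and Approximation Results

### 3.1 Overview and Techniques

**The Algorithm.** We restate UP from Zhu et al. (2024). Let $L=\frac1\epsilon\log\frac n{\gamma\epsilon}$.

> **Algorithm 1: UP$(f,c,\gamma,\epsilon)$**
>
> 1. Set $S_0=\emptyset$ and $i=0$. Put each $u\in V$ in a priority queue with key $f(\{u\})/c(u)$.
> 2. Delete all entries with key at most $\gamma$. If none remains, return the most profitable of $S_0,\dots,S_i$.
> 3. Extract an element $v$ with the largest key $\tau$, and compute $\rho=f(v\mid S_i)/c(v)$.
> 4. If $\rho\ge\max\{\gamma,(1-\epsilon)\tau\}$, *accept* $v$: set $v_{i+1}=v$ and $S_{i+1}=S_i\cup\{v\}$, and increase $i$.
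> 5. Otherwise *reject* $v$. If $v$ has been extracted at most $L$ times, reinsert it with key $\rho$.
> 6. Go to Step 2.

**Our Analysis.** The earlier proof stops the greedy sequence when its cost crosses a budget. Most of its work goes into the last element, which overshoots that budget. We instead track the profit as a function of the utility still missing. The profit is then at least an upper Riemann sum of a nondecreasing function, and the last step needs no separate treatment.

**Theorem 1.** *Let $f$ be monotone and $\gamma$-weakly DR, let $c$ be a modular cost, and let $\epsilon\in(0,1)$. Algorithm 1 makes $\mathcal O(\frac n\epsilon\log\frac n{\gamma\epsilon})$ oracle calls and returns a set $\tilde S$ with*
$$h(\tilde S)\ge(1-\epsilon)f(\mathrm{OPT})-c(\mathrm{OPT})-\frac{A}{\gamma(1-\epsilon)}.$$
*In particular, (1) holds.*

### 3.2 Theoretical Analysis of Theorem 1

Let $S_0,\dots,S_\ell$ be the sets built by the algorithm, and put
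$$g_i=(1-\epsilon)F-f(S_i),\qquad K=\frac{C}{\gamma(1-\epsilon)}\ \ge\ C.$$

#### 3.2.1 A Useful Lemma

The lemma says that the final gap is small and that each accepted element has density at least the current gap divided by $K$.

**Lemma 2.** *We have $g_\ell\le C$, and $f(v_i\mid S_{i-1})/c(v_i)\ge g_{i-1}/K$ for $1\le i\le\ell$.*

*Proof.* Consider any moment just after the deletions in Step 2, with current set $S_i$. Let $\tau$ be the largest key, or $\tau=\gamma$ if the queue is empty. In both cases $\tau\ge\gamma$. For $u\notin S_i$, let $S_u\subseteq S_i$ be the set at which the density of $u$ was last computed. We claim that
$$f(u\mid S_u)\le\tau\,c(u)+\frac{\gamma\epsilon}{n}f(\{u\}).\tag{3}$$
If $u$ is in the queue, or its last density is at most $\gamma$, the first term suffices. Otherwise $u$ was rejected more than $L$ times while its computed densities all exceeded $\gamma$. Each rejection therefore multiplied its density by less than $1-\epsilon$. Since $(1-\epsilon)^L\le e^{-\epsilon L}=\gamma\epsilon/n$, the second term suffices.

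Sum (3) over $\mathrm{OPT}\setminus S_i$. By (2) and monotonicity, $\gamma(F-f(S_i))\le\tau C+\gamma\epsilon F$, that is,
$$\gamma g_i\le\tau C.\tag{4}$$
At termination $\tau=\gamma$, so $g_\ell\le C$. An element accepted at $S_i$ has density at least $(1-\epsilon)\tau\ge g_i/K$. ∎

#### 3.2.2 Proof of Theorem 1

Each element costs one initial call and at most $L+1$ further calls, which gives the stated complexity.

If $g_0\le C$, the claimed bound is at most $0=h(S_0)$. So assume $g_0>C$. Let $t$ be the first index with $g_t\le K$, which exists because $g_\ell\le C\le K$. Define the nondecreasing function
$$p(x)=1-K/x\ \text{ for }x>K,\qquad p(x)=0\ \text{ for }x\le K.$$
For $1\le i\le t$, the element $v_i$ adds utility $g_{i-1}-g_i$. By Lemma 2, it costs at most $K/g_{i-1}$ times that amount. Hence
$$h(\tilde S)\ \ge\ h(S_t)\ \ge\ \sum_{i=1}^t(g_{i-1}-g_i)\,p(g_{i-1})\ \ge\ \int_{g_t}^{g_0}p(x)\,dx\ =\ \int_{C}^{g_0}p(x)\,dx,$$
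where the equality holds because $g_t$ and $C$ are both at most $K$. As $p(x)\ge1-K/x$ for all $x>0$, the last integral is at least
$$g_0-C-K\log\frac{g_0}{C}\ \ge\ (1-\epsilon)F-C-K\log\frac FC\ =\ (1-\epsilon)F-C-\frac{A}{\gamma(1-\epsilon)}.\qquad∎$$

## 4 Results under the Submodularity Ratio

We now examine what happens when only Definition 1 is assumed.

### 4.1 A Counterexample and a Lower Bound

**Proposition 3.** *Algorithm 1 violates (1) on a monotone $\frac12$-weakly submodular function with $n=3$.*

*Proof.* Let $V=\{a,b,z\}$, and define $f$ as follows.

| $S$ | $\emptyset$ | $z$ | $a$ | $b$ | $ab$ | $az$ | $bz$ | $V$ |
|---|---|---|---|---|---|---|---|---|
| $f(S)$ | 0 | 0 | 1 | 1 | 1 | 2 | 2 | 3 |

This function is monotone. Definition 1 is automatic when $|T\setminus S|\le1$. Up to exchanging $a$ and $b$, the remaining pairs are these.

| $(S,T)$ | $(\emptyset,ab)$ | $(\emptyset,az)$ | $(\emptyset,V)$ | $(a,V)$ | $(z,V)$ |
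|---|---|---|---|---|---|
| $\sum_{u\in T\setminus S}f(u\mid S)$ | 2 | 1 | 2 | 1 | 4 |
| $f(T)-f(S)$ | 1 | 2 | 3 | 2 | 3 |

So the submodularity ratio is exactly $\gamma=\frac12$.

Give every element cost $0.001$ and take $\epsilon=0.1$. The algorithm deletes $z$ at once, accepts one of $a$ and $b$, and discards the other. Its profit is $0.999$. But $\mathrm{OPT}=V$, so the right side of (1) is
$$1.35-0.003-\frac{0.003}{0.45}\log1000>1.3.\qquad∎$$

The next theorem, proved in Appendix B, shows that changing the algorithm does not help.

**Theorem 4.** *Fix $\gamma,\delta\in(0,1)$. There is $\kappa>0$ such that the following holds for all large $n$. For every deterministic algorithm making at most $\kappa n^2/\log^2n$ calls, there is an instance with monotone $\gamma$-weakly submodular $f$ and uniform costs on which the output $\tilde S$ satisfies*
$$h(\tilde S)\le\delta f(\mathrm{OPT}),\qquad\text{while}\qquad0<c(\mathrm{OPT})\le\delta f(\mathrm{OPT}).$$

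Put $\alpha=\gamma(1-\epsilon)$ and take $\delta<1/e$. On such an instance, the right side of (1) is at least $(\alpha-\delta-\frac\delta\alpha\log\frac1\delta)F$. This exceeds $\delta F$ when $\delta$ is small. Thus, for fixed $\gamma,\epsilon\in(0,1)$, achieving (1) deterministically under Definition 1 requires $\Omega(n^2/\log^2n)$ calls.

### 4.2 Baseline Algorithms

The two earlier algorithms can be adapted to achieve (1) under Definition 1.

**Modified ROI** (Zhu et al., 2024). Starting from $\emptyset$, repeatedly add an element of largest current density, as long as that density exceeds $\gamma$. Return the most profitable set encountered.

**Extended UDG.** Let $q=1-\gamma/n$, $m=\lceil n\log\frac1\epsilon\rceil$ and $X_m=\emptyset$. For $j=m-1,\dots,0$, draw $u$ uniformly from $V$. Set $X_j=X_{j+1}\cup\{u\}$ if $q^jf(u\mid X_{j+1})>c(u)$, and $X_j=X_{j+1}$ otherwise. Return $X_0$. With $m=n$ this would be the algorithm of Harshaw et al. (2019).

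**Theorem 5.** *Let $f$ be monotone and $\gamma$-weakly submodular, and let $\epsilon\in(0,1)$.*

1. *Modified ROI makes $\mathcal O(n^2)$ calls and has profit at least $F-C-A/\gamma$.*
2. *Extended UDG makes at most $m$ calls and has expected profit at least $\gamma(1-\epsilon)F-C-A/\gamma$.*

The proof is in Appendix A. At $\gamma=1$, part 1 recovers the guarantee of Jin et al. (2021) by the argument of Section 3.2.2.

## 5 Conclusion

The logarithmic profit guarantee follows from the gap inequality (4) and a single integral. When the algorithm uses current marginal gains, weak submodularity supplies (4). When it uses outdated gains, weak diminishing returns supplies (4), and weak submodularity is not enough. We leave open whether the factor $\log^2n$ in Theorem 4 can be removed.

## Appendix A. Modified ROI and Extended UDG

### A.1 Analysis of Modified ROI

Set $\epsilon=0$ in the definitions of $g_i$ and $K$. At $S_i$, let $\tau$ be the maximum of $\gamma$ and all current densities. Definition 1 and monotonicity give $\gamma g_i\le\tau C$. Each accepted element has density $\tau$, and $\tau=\gamma$ at termination. So both conclusions of Lemma 2 hold, and the calculation in Section 3.2.2 gives the bound. ∎

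### A.2 Analysis of Extended UDG

Let $\Phi_j=q^j(f(X_j)-F)-c(X_j)$. Conditioned on $X_{j+1}=X$,
$$\mathbb E[\Phi_j-\Phi_{j+1}]=\frac\gamma nq^j\big(f(X)-F\big)+\frac1n\sum_{u\in V}\max\{0,\ q^jf(u\mid X)-c(u)\}\ \ge\ -\frac Cn.$$
For the inequality, restrict the sum to $\mathrm{OPT}\setminus X$ and apply Definition 1.

Each element of $X_j$ costs at most $q^j$ times its gain on acceptance, so $\Phi_j\ge-q^jF$. Since $h(X_0)=F+\Phi_0$, we obtain
$$\mathbb E\,h(X_0)\ge F-q^jF-jC/n\qquad(0\le j\le m).$$
For $s=j+r$ with $j<m$ and $r\in[0,1]$, we have $(1-r)q^j+rq^{j+1}=q^j(1-r\gamma/n)\le e^{-\gamma s/n}$. Averaging two consecutive bounds therefore gives
$$\mathbb E\,h(X_0)\ge F-e^{-\gamma s/n}F-sC/n\qquad\text{for all real }s\in[0,m].$$
Take $s=n\min\{\log\frac1\epsilon,\frac1\gamma\log\frac FC\}$. Then
$$\mathbb E\,h(X_0)\ge F-\max\{\epsilon^\gamma F,C\}-A/\gamma\ge(1-\epsilon^\gamma)F-C-A/\gamma.$$
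Concavity of $x^\gamma$ gives $1-\epsilon^\gamma\ge\gamma(1-\epsilon)$. ∎

## Appendix B. Complete Proof of Theorem 4

### B.1 Overview of the Proof

An adversary answers the queries in phases. Each phase has $\Theta(n/\log n)$ queries and concedes only $\mathcal O(\log n)$ profit. At the end, the answers extend to a weakly submodular function under which some set has profit $\Omega(n)$.

We use two standard devices. One is log-sum-exp smoothing of a minimum. The other is the merging of nearby subcubes, familiar from bootstrap percolation (Balogh & Bollobás, 2006).

### B.2 Useful Lemmas

**Lemma 6.** *Let $M\ge1$, $B>0$, $\theta=\frac BM(1-e^{-M/B})$ and $0\le\eta<\theta$. Take finitely many functions $\lambda_j(X)=b_j+\sum_{u\in X}w_j(u)$ with all weights $w_j(u)\in[1,M]$, and put*
$$\varphi(X)=-B\log\sum_je^{-\lambda_j(X)/B}.$$
*If $\varphi\le\psi\le\varphi+\eta$, then for every constant $U$ the function $\min\{U,\psi\}$ is monotone and $\frac{\theta-\eta}{1+\eta}$-weakly submodular.*

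*Proof.* Fix $S\subsetneq T$. Draw $j$ with probability proportional to $e^{-\lambda_j(S)/B}$, and let $\mu(u)=\mathbb E\,w_j(u)\ge1$. Extend $w_j$ and $\mu$ additively to sets. By Jensen's inequality,
$$\varphi(T)-\varphi(S)=-B\log\mathbb E\,e^{-w_j(T\setminus S)/B}\le\mu(T\setminus S).$$
For $u\notin S$, the inequality $-\log y\ge1-y$ and the concavity of $1-e^{-x}$ give
$$\varphi(u\mid S)\ge B\,\mathbb E\big[1-e^{-w_j(u)/B}\big]\ge\theta\mu(u).$$
Since $\mu(u)\ge1$, it follows that
$$\psi(u\mid S)\ge(\theta-\eta)\mu(u)>0,\qquad\psi(T)-\psi(S)\le(1+\eta)\mu(T\setminus S).$$
This proves both properties for $\psi$.

Truncation at $U$ preserves monotonicity. If $\psi(S\cup\{u\})\ge U$ for some $u\in T\setminus S$, then the truncated gain of $u$ alone equals the truncated gain of $T$. Otherwise the single-element gains are unchanged and the gain of $T$ does not increase. ∎

A *box* is a family $[I,J]=\{X:I\subseteq X\subseteq J\}$ with $I\subseteq J$. Its *dimension* is $|J\setminus I|$. Distances are Hamming distances, so the distance from $X$ to $[I,J]$ is $|I\setminus X|+|X\setminus J|$.

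**Lemma 7.** *Let $R>0$. Any family of at most $N$ sets, each of size at most $U$, can be covered by at most $N$ boxes $[I,J]$ that have pairwise distances greater than $R$ and satisfy $|J|\le U+NR$.*

*Proof.* Start with one box $[Q,Q]$ for each set $Q$. While two boxes are within distance $R$, replace them by the smallest box containing both. Its free coordinates are those free in either box, together with at most $R$ coordinates fixed differently in the two. By induction, a box formed from $k$ sets has dimension at most $(k-1)R$. Its lower set $I$ lies in one of the given sets, so $|I|\le U$. ∎

### B.3 Theoretical Analysis of Theorem 4

**Parameters.** Every element has cost $2$. Let $M=18/\delta$, and choose a constant $B$ so large that $\theta>\gamma$ in Lemma 6. Set
$$U=\frac n{16},\qquad R=3B\log n,\qquad N=\Big\lfloor\frac UR\Big\rfloor,\qquad P=\Big\lfloor\frac U{MR}\Big\rfloor,\qquad\eta=\frac Bn.$$
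We take $n$ large throughout, so that in particular $\frac{\theta-\eta}{1+\eta}\ge\gamma$.

At the price of one extra call, we may assume that the queries are distinct and nonempty and that the output is queried unless it is empty. Since $NP=\Theta(n^2/\log^2n)$, it suffices to defeat algorithms making at most $NP$ queries. The adversary stops after $NP$ queries in any event. Its answers will agree with a valid instance, so the algorithm needs no further query.

**The adversary.** Phase $0$ consists of the dummy query $\emptyset$. Phases $1,\dots,P$ consist of consecutive groups of $N$ queries, or fewer once the algorithm stops. Call a query $Q$ *small* if $|Q|\le U$.

When phase $t$ ends, cover its small queries by boxes using Lemma 7. Each such box $Z=[I,J]$ has $|J|\le2U=n/8$. Assign to it the function
$$\lambda_Z(X)=tR+2|X|+|I\setminus X|+(M-2)|X\setminus J|.$$
Its weights lie in $\{1,2,M\}$, and
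$$\lambda_Z(X)\ge tR+2|X|+\operatorname{dist}(X,Z),\quad\text{with equality for }X\in Z.\tag{5}$$
A query that is not small receives the answer $U$. A small query $Q$ in phase $t$ receives the answer $\min\{U,r(Q)\}$, where
$$r(Q)=-B\log\Big(e^{-(tR+2|Q|)/B}+\sum_{Z\text{ of phase}<t}e^{-\lambda_Z(Q)/B}\Big).\tag{6}$$
This uses only boxes of completed phases. Note that $r(\emptyset)=0$ and $r(Q)\le tR+2|Q|$.

**Consistency.** At the end there are at most $NP+1\le n^2$ boxes. Define $\varphi$ as in Lemma 6 from all the functions $\lambda_Z$. Since $\varphi\ge\min_Z\lambda_Z-2B\log n$,
$$\varphi(X)\ge U\quad\text{whenever }\lambda_Z(X)\ge2U\text{ for all }Z.\tag{7}$$

Let $Q$ be a small query of phase $t$, and compare $\sum_Ze^{-\lambda_Z(Q)/B}$ with the expression inside the logarithm in (6).

- The boxes of earlier phases contribute the same terms to both.
- The box of phase $t$ containing $Q$ contributes exactly $e^{-(tR+2|Q|)/B}$.
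- Every other box belongs to a later phase or is farther than $R$ from $Q$. By (5), it contributes at most $e^{-R/B}=n^{-3}$ times that amount.

Hence $0\le r(Q)-\varphi(Q)\le B\log(1+1/n)\le\eta$.

Let $\psi=r$ on the small queries and $\psi=\varphi$ elsewhere, and set $f=\min\{U,\psi\}$. Then $f(\emptyset)=0$, and Lemma 6 shows that $f$ is monotone and $\gamma$-weakly submodular. It agrees with the answers to small queries by definition. It agrees with the other answers by (5) and (7).

**The algorithm's profit.** A small query has profit at most $PR\le U/M\le\delta U/2$. Any other query has profit $U-2|Q|<0$. Thus $h(\tilde S)\le\delta U/2$.

**The optimal profit.** Let $k=\lceil4U/M\rceil$, and draw a uniformly random $k$-element set $O$. For each box $[I,J]$,
$$\Pr\big[|O\cap J|\ge k/2\big]\le2^k\,8^{-k/2}=2^{-k/2}.$$
Since $n^22^{-k/2}<1$, some $O$ satisfies $|O\setminus J|\ge k/2$ for every box. For this set, $\lambda_Z(O)\ge M|O\setminus J|\ge2U$ for all $Z$. So $f(O)=U$ by (7), while $c(O)=2k\le9U/M=\delta U/2$.

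Therefore $h(\mathrm{OPT})\ge U-\delta U/2$. Since $f\le U$, this gives $f(\mathrm{OPT})\ge U/2$ and $0<c(\mathrm{OPT})\le\delta U/2$. Both $h(\tilde S)$ and $c(\mathrm{OPT})$ are thus at most $\delta f(\mathrm{OPT})$. ∎
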